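# A Short Proof of the Detection Bound for Deception in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that perturbs its trajectory to mislead an observer runs the risk of being caught. Kim, Zhou, Benvenuti, Hu and Hale bounded this risk for a discrete-time linear-quadratic model with Gaussian noise. Their bound concerns the probability that the observer's log-likelihood ratio is at or above the rejection threshold at a fixed time. It applies when the controller is well defined, the deception pattern has no constant term, and the mean of the statistic is below the threshold. We give a short, self-contained proof under the same hypotheses and with the same constants. The proof reads off the covariance of a reweighted Gaussian density and applies Markov's inequality once. It needs no diagonalization, determinant formula, expansion of the logarithm or optimization of a Chernoff parameter. It also replaces the sum of two exponentials in the original bound by their maximum. The accompanying well-posedness theorem is reproved by a direct induction.

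## I. Introduction

Trajectories of a linear-quadratic (LQ) controller carry information about its objective, and an adversary who records them can exploit it. Kim et al. [1] proposed a defense in which the controller, called the blue team, distorts its motion on purpose. The adversary, called the red team, knows the form of the distortion and looks for it with a sequential hypothesis test (SHT). The blue team therefore needs to know how much distortion it can afford.

The main guarantee of [1] is its Theorem 2, an explicit bound on the probability of detection at a given time. The test statistic is a polynomial of degree at most two in the Gaussian noise, so the theorem is a tail estimate for such a polynomial. The usual way to prove such an estimate is to evaluate a moment generating function exactly, bound the resulting formula, and optimize a parameter.

We avoid all three steps. The derivative of the log-moment generating function of a Gaussian quadratic form is determined by a covariance matrix, and in the relevant range that matrix is at most $2I$. This observation already gives the constant $1/8$ of [1].

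### A. Summary of Contributions

1. We prove [1, Theorem 2] under its original hypotheses, with the maximum of its two terms in place of their sum (Theorem 2). The whole probabilistic argument is Lemma 2, and no concentration inequality is quoted.
2. We obtain the explicit coefficients of the bound from one block-matrix substitution, and we rederive the formula for the mean of the statistic (Lemma 1).
3. We prove [1, Theorem 1], which gives well-posedness for small deception intensity, without using the value function (Theorem 1).

No result of [1] is assumed.

### B. Related Works

The model, both original theorems, and the idea of writing the statistic as a quadratic polynomial in the noise are due to [1]. Continuous-time predecessors appear in [2], [3].

Tail bounds for quadratic forms go back to Hanson and Wright [4], with modern proofs in [5]–[7]. The Gaussian case is treated one eigenvalue at a time in [8], [9], and through a determinant formula and a power series in [10, Lemma B.11].

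The closest general result is Bechar's inequality [11, Lemma 0.2], which allows a linear term. It is sharper than our Lemma 2 and implies it (Section V). Thus Lemma 2 is not a new inequality. Our contribution is a shorter route to the theorem of [1].

The devices we use are classical. The derivative of a log-moment generating function is a mean under an exponentially tilted law, and integrating a bound on such a derivative is familiar from the Herbst argument [12]. Quadratic tilts have recently been used to compare sub-Gaussian forms with Gaussian ones [7] and to prove small-ball estimates [13]. Treating dependent summands by convexity of the exponential goes back at least to Hoeffding [14]. See also Rio's subadditivity lemma and its extension by Pinelis [15]. Our proof of Theorem 1 is the standard positivity induction for Riccati recursions [16].

### C. Notations

We keep the notation of [1] where possible. Thus $[N]=\{0,\dots,N\}$, $\|\mathbf x\|_M^2=\mathbf x^\top M\mathbf x$, and $M^s=(M+M^\top)/2$. The symbols $\wedge$ and $\vee$ mean minimum and maximum, $\mathbb I$ is an indicator, and $\mathrm{Concat}$ stacks vectors. For matrices, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Empty sums are $0$ and empty matrix products are $I$. We set $c/0=\infty$ for $c>0$, and $e^{-\infty}=0$.

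## II. Preliminaries and Problem Statements

### A. Sequential Probability Ratio Test

Let $L_t$ be the likelihood ratio of an alternative $\mathsf H_1$ to a null hypothesis $\mathsf H_0$, given the observations up to time $t$. Wald's test [17] has thresholds $0<L<U$ and continues while $L<L_t<U$. On stopping, it rejects $\mathsf H_0$ if $L_t\ge U$ and accepts it otherwise. Following [1], we measure the risk of detection at time $t$ by $\mathbb P(\log L_t\ge\log U)$.

### B. Problem Statements

**Problem 1.** Show that the blue team's deceptive controller is well defined for the range of intensities given in [1].

**Problem 2.** Bound $\mathbb P(\log L_t\ge\log U)$ under that controller, explicitly in the model parameters.

## III. Blue Team Control Design

This section recalls the model of [1] and settles Problem 1.

### A. Primary Task

The state is $\mathbf x_k=\mathrm{Concat}(\mathbf v_k,\mathbf p_k)$ and the control is $\mathbf u_k=\mathrm{Concat}(\alpha_k,\beta_k)$, with all four components in $\mathbb R^n$. Over a horizon $T$, and from a deterministic $\mathbf x_0$,

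$$
\mathbf x_{k+1}=A\mathbf x_k+\mathbf u_k+\mathbf w_k,\qquad A=\begin{bmatrix}I_n&0\\ I_n&I_n\end{bmatrix}. \tag{1}
$$

The noises $\mathbf w_k=\mathrm{Concat}(Z_k,Y_k)$ are independent with law $\mathcal N(0,\Sigma_w)$, where $\Sigma_w=\mathrm{diag}(\Sigma_z^2,\Sigma_y^2)\succ0$. Given symmetric weights $R_\alpha,R_\beta,R_v,T_v\succ0$ and a reference trajectory $\bar{\mathbf v}_k$, the primary cost is

$$
J^{\rm primary}=\tfrac12\mathbb E\Big[\sum_{k=0}^{T-1}\big(\|\alpha_k\|_{R_\alpha}^2+\|\beta_k\|_{R_\beta}^2+\|\mathbf v_k-\bar{\mathbf v}_k\|_{R_v}^2\big)+\|\mathbf v_T-\bar{\mathbf v}_T\|_{T_v}^2\Big].
$$

### B. SHT Formulation

A deception pattern consists of matrices $F_k=[F_k^b\ \ F_k^c]^\top\in\mathbb R^{2n\times n}$ and vectors $\mathbf f_k^d\in\mathbb R^n$. Put

$$
\phi_k=F_k^\top\mathbf x_k+\mathbf f_k^d,\qquad \Lambda=(\Sigma_y^2)^{-1},\qquad E_2=[0\ \ I_n]^\top.
$$

The red team tests $\mathsf H_0:\beta_k\equiv0$ against $\mathsf H_1:\beta_k\equiv\phi_k$. It observes $\mathbf p_{k+1}-\mathbf p_k-\mathbf v_k=\beta_k+Y_k$, so the ratio of the Gaussian transition densities gives

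$$
\log L_t=\sum_{k=0}^{t-1}\Big[(\beta_k+Y_k)^\top\Lambda\phi_k-\tfrac12\|\phi_k\|_\Lambda^2\Big]. \tag{2}
$$

### C. Solving the Deception Model

For an intensity $\lambda\ge0$, the blue team minimizes $J^{\rm primary}-\lambda\mathbb E\log L_T$. Since $Y_k$ is centered and independent of $\mathbf x_k$, this problem has the running cost $h_k$ given by

$$
2h_k=\|\alpha\|_{R_\alpha}^2+\|\mathbf v-\bar{\mathbf v}_k\|_{R_v}^2+\|\beta\|_{R_\beta-\lambda\Lambda}^2+\lambda\|\beta-F_k^\top\mathbf x-\mathbf f_k^d\|_\Lambda^2. \tag{3}
$$

Name its coefficients by writing, with $Q_k$ and $R$ symmetric,

$$
h_k=\tfrac12\mathbf x^\top Q_k\mathbf x+\tfrac12\mathbf u^\top R\mathbf u+\mathbf x^\top N_k\mathbf u+\mathbf q_k^\top\mathbf x+\mathbf r_k^\top\mathbf u+d_k.
$$

In particular, $R=\mathrm{diag}(R_\alpha,R_\beta)$ and $\mathbf r_k=-\lambda E_2\Lambda\mathbf f_k^d$. The controller of [1] is the dynamic programming feedback

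$$
\mathbf u_k^*=-H_k^{-1}(G_k^\top\mathbf x_k+\mathbf r_k+\mathbf s_{k+1}), \tag{4}
$$

where $H_k=R+P_{k+1}$, $G_k=N_k+A^\top P_{k+1}$, and

$$
\begin{aligned}
P_k&=Q_k+A^\top P_{k+1}A-G_kH_k^{-1}G_k^\top,\\
\mathbf s_k&=\mathbf q_k+A^\top\mathbf s_{k+1}-G_kH_k^{-1}(\mathbf r_k+\mathbf s_{k+1}),\\
c_k&=d_k+c_{k+1}-\tfrac12\|\mathbf r_k+\mathbf s_{k+1}\|_{H_k^{-1}}^2+\tfrac12\mathrm{Tr}(P_{k+1}\Sigma_w).
\end{aligned} \tag{5}
$$

The terminal values are $P_T=\mathrm{diag}(T_v,0)$, $\mathbf s_T=\mathrm{Concat}(-T_v\bar{\mathbf v}_T,0)$ and $c_T=\frac12\|\bar{\mathbf v}_T\|_{T_v}^2$.

**Theorem 1** (Well-posedness; [1, Theorem 1]). *Let $\lambda\ge0$ satisfy $I_n-\lambda\Lambda^{1/2}R_\beta^{-1}\Lambda^{1/2}\succeq0$. Then, for every horizon $T$, all the matrices $H_0,\dots,H_{T-1}$ are positive definite and (5) has a unique solution.*

*Proof.* See Appendix B. ∎

## IV. The Stealthy Deception Problem

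We turn to Problem 2. Let $\mathbf x_k^*$ and $L_t^*$ be the state and the likelihood ratio under (4).

**Assumption 1.** We have $\mathbf f^d\equiv0$, and $H_0,\dots,H_{T-1}$ are invertible.

The first condition is Assumption 1 of [1]. The second is implicit there, since it says only that (4) makes sense. Theorem 1 gives a sufficient condition for it.

### A. The Closed-Loop Statistic

Define

$$
\begin{aligned}
K_k&=A^\top-G_kH_k^{-1}, & \Gamma_k&=E_2\Lambda F_k^\top,\\
\mathbf e_k&=\Gamma_k^\top H_k^{-1}\mathbf s_{k+1}, & \mathcal S_k&=F_k\Lambda F_k^\top+2G_kH_k^{-1}\Gamma_k.
\end{aligned}
$$

**Lemma 1** (cf. [1, Lemma 3]). *Under Assumption 1, for $k\in[T-1]$ and $t\in[T]$,*

$$
\mathbf x_{k+1}^*=K_k^\top\mathbf x_k^*-H_k^{-1}\mathbf s_{k+1}+\mathbf w_k, \tag{6}
$$

$$
\log L_t^*=\sum_{k=0}^{t-1}\Big[\mathbf w_k^\top\Gamma_k\mathbf x_k^*-\mathbf e_k^\top\mathbf x_k^*-\tfrac12(\mathbf x_k^*)^\top\mathcal S_k\mathbf x_k^*\Big]. \tag{7}
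$$

*The mean and covariance of $\mathbf x_k^*$ start from $m_0^*=\mathbf x_0$ and $\Sigma_0^*=0$, and satisfy $m_{k+1}^*=K_k^\top m_k^*-H_k^{-1}\mathbf s_{k+1}$ and $\Sigma_{k+1}^*=K_k^\top\Sigma_k^*K_k+\Sigma_w$. Moreover,*

$$
\mathbb E\log L_t^*=-\sum_{k=0}^{t-1}\Big[\mathbf e_k^\top m_k^*+\tfrac12\mathrm{Tr}\big(\mathcal S_k(\Sigma_k^*+m_k^*(m_k^*)^\top)\big)\Big]. \tag{8}
$$

*Proof.* See Appendix C. ∎

### B. Probabilistic Bound

The quantities below are those of [1], abbreviated with $\Gamma_k$ and $\mathbf e_k$. Let

$$
\mathcal C_{j+1,k-1}=K_{k-1}^\top\cdots K_{j+1}^\top,\qquad
\mathcal D_{k-1}=-\sum_{j=0}^{k-1}\mathcal C_{j+1,k-1}H_j^{-1}\mathbf s_{j+1}.
$$

The vector $\mathcal L_t^1$ and the matrix $\mathcal L_t^2$ have the following blocks, indexed by $-1\le i,j\le t-1$:

$$
\begin{aligned}
(\mathcal L_t^1)_i&=\mathbb I_{\{i\ge0\}}\Gamma_i\mathcal D_{i-1}-\sum_{k=i+1}^{t-1}\mathcal C_{i+1,k-1}^\top(\mathbf e_k+\mathcal S_k^s\mathcal D_{k-1}),\\
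(\mathcal L_t^2)_{ij}&=\mathbb I_{\{j<i\}}\Gamma_i\mathcal C_{j+1,i-1}-\frac12\sum_{k=(i\vee j)+1}^{t-1}\mathcal C_{i+1,k-1}^\top\mathcal S_k^\top\mathcal C_{j+1,k-1}.
\end{aligned} \tag{9}
$$

Let $m_t^w=\mathrm{Concat}(\mathbf x_0,0,\dots,0)$ and $\Sigma_t^w=\mathrm{diag}(0,\Sigma_w,\dots,\Sigma_w)$, each with $t+1$ blocks. With $\mathcal L_t^{2,s}=(\mathcal L_t^2)^s$, put

$$
\eta_t=(\Sigma_t^w)^{1/2}(\mathcal L_t^1+2\mathcal L_t^{2,s}m_t^w),\qquad
\Phi_t=(\Sigma_t^w)^{1/2}\mathcal L_t^{2,s}(\Sigma_t^w)^{1/2}.
$$

**Theorem 2** (Detection bound). *Suppose that Assumption 1 holds and $t\in[T]$. Let $\varepsilon_1,\varepsilon_2>0$ satisfy $\varepsilon_1+\varepsilon_2=\log U-\mathbb E\log L_t^*$, where the mean is given by (8). Set*

$$
\rho_1=\frac{\varepsilon_1^2}{2\|\eta_t\|_2^2},\qquad
\rho_2=\frac18\Big(\frac{\varepsilon_2^2}{\|\Phi_t\|_F^2}\wedge\frac{\varepsilon_2}{\|\Phi_t\|_2}\Big).
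$$

*Then*

$$
\mathbb P(\log L_t^*\ge\log U)\le e^{-\rho_1}\vee e^{-\rho_2}. \tag{10}
$$

*Proof.* See Appendix D. ∎

Theorem 2 of [1] is the same statement with $e^{-\rho_1}+e^{-\rho_2}$ on the right, so it follows from (10). The improvement is at most a factor of two, attained when $\rho_1=\rho_2$.

## V. Comparison of Proofs

Besides the proof in [1], there is a route through Bechar's inequality [11]. Let $\xi\sim\mathcal N(0,I)$, let $\eta$ be a vector, and let $\Phi$ be symmetric. Write $s^+$ for the positive part of the largest eigenvalue of $\Phi$. For $(\eta,\Phi)\ne(0,0)$ and $\rho>0$, the inequality states that

$$
\mathbb P\Big(\eta^\top\xi+\xi^\top\Phi\xi-\mathrm{Tr}\,\Phi\ge\sqrt{2\rho\|\eta\|_2^2+4\rho\|\Phi\|_F^2}+2s^+\rho\Big)\le e^{-\rho}.
$$

Under the hypotheses of Lemma 2, this threshold is at most $\varepsilon_1+(2^{-1/2}+\frac14)\varepsilon_2<\varepsilon_1+\varepsilon_2$, so that lemma follows. Quoting the inequality, however, moves all the probabilistic work into its proof. The table compares the arguments with their proofs included.

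| Step | Proof in [1] | Route through [11] | This paper |
|---|---|---|---|
| Reduction to scalars | Diagonalization and rotation invariance | Diagonalization and rotation invariance | None |
| Exponential moment of the quadratic form | Exact chi-square formula | Exact noncentral formula | Never evaluated |
| Estimate of that moment | Inequality for $\log(1-u)$ | Two inequalities for $\log(1-u)$ | Integrating the covariance bound $V_\theta\preceq2I$ |
| Chernoff parameter | Optimized in two regimes | Birgé–Massart inversion lemma | Fixed in advance |
| Linear term | Lipschitz concentration and a union bound | Completing the square, then comparing thresholds | Scalar normal formula and convexity |

## VI. Conclusion

We have reproved both theorems of [1] from first principles, with a slightly stronger detection bound. Like the original, the bound concerns one time $t$ and requires the mean of the statistic to be below the threshold. We have not tried to optimize its constants, for which see [9], [11].

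## Appendix

### A. Supporting Lemma

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I)$, let $\eta$ be a vector, and let $\Phi$ be a symmetric matrix. If $\varepsilon_1,\varepsilon_2,\rho>0$ satisfy*

$$
2\rho\|\eta\|_2^2\le\varepsilon_1^2,\qquad 8\rho\|\Phi\|_F^2\le\varepsilon_2^2,\qquad 8\rho\,\Phi\preceq\varepsilon_2I, \tag{11}
$$

*then*

$$
\mathbb P\big(\eta^\top\xi+\xi^\top\Phi\xi-\mathrm{Tr}\,\Phi\ge\varepsilon_1+\varepsilon_2\big)\le e^{-\rho}.
$$

*Proof.* Rescale the two parts by setting

$$
W_1=\frac{2\rho}{\varepsilon_1}\eta^\top\xi,\qquad
\Psi=\frac{2\rho}{\varepsilon_2}\Phi,\qquad
W_2=\xi^\top\Psi\xi-\mathrm{Tr}\,\Psi.
$$

Then (11) reads $\mathrm{Var}\,W_1\le2\rho$, $\ 2\|\Psi\|_F^2\le\rho$, and $\Psi\preceq\frac14I$.

With $p=\varepsilon_1/(\varepsilon_1+\varepsilon_2)$, the event in question is $pW_1+(1-p)W_2\ge2\rho$. By convexity, it implies

$$
pe^{W_1}+(1-p)e^{W_2}\ge e^{2\rho}.
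$$

By Markov's inequality, it therefore suffices to show that $\mathbb Ee^{W_i}\le e^\rho$ for $i=1,2$.

The variable $W_1$ is centered normal, so $\mathbb Ee^{W_1}=e^{\mathrm{Var}(W_1)/2}\le e^\rho$.

For $W_2$, let $\kappa(\theta)=\log\mathbb Ee^{\theta W_2}$ for $0\le\theta\le1$. Weighting the law of $\xi$ by $e^{\theta W_2}$ gives a density proportional to $\exp(-\frac12y^\top(I-2\theta\Psi)y)$, and $I-2\theta\Psi\succeq\frac12I$. The normalized law is thus centered Gaussian with covariance

$$
V_\theta=(I-2\theta\Psi)^{-1}\preceq2I.
$$

The derivative $\kappa'(\theta)=\mathbb E[W_2e^{\theta W_2}]/\mathbb Ee^{\theta W_2}$ is the mean of $W_2$ under this law. (Differentiation under the integral is justified by domination by a multiple of $(1+\|y\|_2^2)e^{-\|y\|_2^2/4}$.) Since $V_\theta-I=2\theta V_\theta\Psi$,

$$
\kappa'(\theta)=\mathrm{Tr}\big(\Psi(V_\theta-I)\big)=2\theta\,\mathrm{Tr}(\Psi V_\theta\Psi)\le4\theta\|\Psi\|_F^2.
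$$

Integrating from $\kappa(0)=0$ gives $\kappa(1)\le2\|\Psi\|_F^2\le\rho$. ∎

### B. Proof of Theorem 1

Put $X=R_\beta^{-1/2}\Lambda^{1/2}$. The hypothesis is $\lambda X^\top X\preceq I$. Since $\|X\|_2=\|X^\top\|_2$, it gives $\lambda XX^\top\preceq I$, that is, $\lambda\Lambda\preceq R_\beta$. Every term of (3) is then nonnegative. Setting $\bar{\mathbf v}_k=\mathbf f_k^d=0$ in (3) isolates its quadratic part, which is therefore nonnegative too.

We have $P_T\succeq0$. If $P_{k+1}\succeq0$, then $H_k\succeq R\succ0$, so (5) determines $P_k$, $\mathbf s_k$ and $c_k$ uniquely, with $P_k$ symmetric. For any $\mathbf x$, taking $\mathbf u=-H_k^{-1}G_k^\top\mathbf x$ gives

$$
\mathbf x^\top P_k\mathbf x=\big(\mathbf x^\top Q_k\mathbf x+2\mathbf x^\top N_k\mathbf u+\mathbf u^\top R\mathbf u\big)+\|A\mathbf x+\mathbf u\|_{P_{k+1}}^2\ge0.
$$

Hence $P_k\succeq0$, and backward induction finishes the proof. ∎

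### C. Proof of Lemma 1

Assumption 1 gives $\mathbf r_k=0$, and (5) shows inductively that $P_k$ and $H_k$ are symmetric. Inserting (4) in (1) gives (6).

Since $\beta_k^*+Y_k=E_2^\top(\mathbf u_k^*+\mathbf w_k)$, the $k$th summand of (2) is

$$
(\mathbf u_k^*+\mathbf w_k)^\top\Gamma_k\mathbf x_k^*-\tfrac12\|F_k^\top\mathbf x_k^*\|_\Lambda^2.
$$

Inserting (4) here gives (7). Finally, $\mathbf w_k$ is centered and independent of $\mathbf x_k^*$. Taking the mean and covariance in (6), and the mean in (7), gives the remaining formulas. ∎

### D. Proof of Theorem 2

Put $\mathbf w_{-1}=\mathbf x_0$ and $\mathbf w=\mathrm{Concat}(\mathbf w_{-1},\dots,\mathbf w_{t-1})$. Let $\mathbf x$, $\mathbf e$ and $\mathcal D$ stack $\mathbf x_k^*$, $\mathbf e_k$ and $\mathcal D_{k-1}$ over $0\le k<t$. For these $k$ and for $-1\le j<t$, define block matrices by

$$
(\mathcal C)_{kj}=\mathbb I_{\{j<k\}}\mathcal C_{j+1,k-1},\qquad
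(\Gamma)_{jk}=\mathbb I_{\{j=k\}}\Gamma_k,\qquad
\mathcal S=\mathrm{diag}(\mathcal S_0,\dots,\mathcal S_{t-1}).
$$

The solution of (6) is $\mathbf x=\mathcal D+\mathcal C\mathbf w$. Hence (7) becomes

$$
\begin{aligned}
\log L_t^*&=\mathbf w^\top\Gamma\mathbf x-\mathbf e^\top\mathbf x-\tfrac12\mathbf x^\top\mathcal S\mathbf x\\
&=\text{const}+\mathbf w^\top\big[\Gamma\mathcal D-\mathcal C^\top(\mathbf e+\mathcal S^s\mathcal D)\big]+\mathbf w^\top\big[\Gamma\mathcal C-\tfrac12\mathcal C^\top\mathcal S^\top\mathcal C\big]\mathbf w.
\end{aligned}
$$

The two brackets are $\mathcal L_t^1$ and $\mathcal L_t^2$, because (9) is exactly these products written block by block.

The vector $\mathbf w$ has the law of $m_t^w+(\Sigma_t^w)^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$. Substituting this and subtracting the mean gives

$$
\log L_t^*-\mathbb E\log L_t^*\ \overset{d}{=}\ \eta_t^\top\xi+\xi^\top\Phi_t\xi-\mathrm{Tr}\,\Phi_t.
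$$

Every finite $\rho$ with $0<\rho\le\rho_1\wedge\rho_2$ satisfies (11) for $\eta_t$ and $\Phi_t$. Since $\varepsilon_1+\varepsilon_2=\log U-\mathbb E\log L_t^*$, Lemma 2 gives $\mathbb P(\log L_t^*\ge\log U)\le e^{-\rho}$. Letting $\rho$ increase to $\rho_1\wedge\rho_2$ proves (10). ∎
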